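# HOW OFTEN MUST FEDERATED LORA REBALANCE ITS FACTORS? TIGHT RATES FOR BOUNDED SUBLEVEL SETS AND SMALL STEPSIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated LoRA with factor averaging is known to reach squared factor-gradient norm $O(T^{-2/3})$ in $T$ rounds, provided its factors stay bounded. We determine the rate when only the loss is restricted. We consider full-batch training with full participation and $K\ge2$ local steps, on smooth losses with a bounded sublevel set. At most $M$ times, the server may replace the factors by a balanced factorization of the same product. Among stepsize rules that keep $K\eta_t\|V_t\|_F^2$ below a small constant, where $V_t$ stacks the factors, the optimal worst-case rate is

$$\Theta\Big(\big[mT\log(eT/m^3)\big]^{-1/2}\Big),\qquad m=\min\{M+1,\,T^{1/3}\}.$$

The standard algorithm therefore has rate $\Theta((T\log T)^{-1/2})$, and order $T^{1/3}$ rebalancings are necessary and sufficient for $T^{-2/3}$. The lower bound uses two strongly convex clients in fixed dimension, with condition number at most $1.01$, whose losses differ by a linear function. It holds even if the stepsizes and rebalancing times are chosen with full knowledge of the instance.

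## 1 INTRODUCTION

Low-rank adaptation (LoRA) trains a weight update in the form $W=BA$ (Hu et al., 2021). In its simplest federated version, each client takes several gradient steps on both factors, and the server averages each factor as in FedAvg (McMahan et al., 2017). The loss depends only on the product. The training dynamics also depend on which factorization of that product is stored.

Anonymous (2026) analyzes this algorithm and points out that equivalent factorizations have different factor-space heterogeneity. That work bounds the minimum squared factor-gradient norm by $O(1/\log T)$ in general. It improves the bound to $O(T^{-2/3})$ when the factors and client gradients are uniformly bounded along the run.

Bounded factors may look like a consequence of a well-behaved loss. If the loss has bounded sublevel sets, descent keeps $BA$ bounded. For centralized gradient descent with small steps this also bounds the factors, because the imbalance $B^\top B-AA^\top$ is almost conserved. Averaging heterogeneous clients destroys the conservation law. The server can reset the imbalance to zero without changing the model, which leads to our question: *what rate does federated LoRA attain on such losses, and how does it depend on the number of resets?*

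- **A tight trade-off.** For smooth losses with a bounded sublevel set, we find the optimal rate for every horizon $T$ and rebalancing budget $M$, including the logarithmic factor. A constant stepsize with periodic rebalancing attains it. The lower bound covers every stepsize sequence that satisfies the one-round condition of Anonymous (2026).
- **Hard instances with benign losses.** The lower bound uses rank two, $11\times10$ matrices, and two strongly convex clients that differ by a linear term. A convex variant allows any stepsizes below a fixed cap, however large the factors become. For that variant, rebalancing is restricted to rounds where the loss exceeds its initial value by at most one.
- **The bounded-factor assumption cannot be dropped.** For every constant $h=K\eta\le10^{-3}$, there is a convex instance with bounded sublevel sets on which the factors of the standard algorithm grow exponentially. Its squared gradient norm stays above $ch/\log(1/h)$ forever, whereas the residual under bounded factors is $O(h^2)$.

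## 2 RELATED WORK

**Convergence of LoRA.** Mu & Klabjan (2025) prove an $O(1/\log T)$ rate for centralized LoRA, and $O(1/T)$ with bounded factors. Wang et al. (2026) improve the first rate to $O(T^{-1/2})$. The closest work to ours is Anonymous (2026), whose algorithm, stationarity measure and descent argument we use. Other federated analyses also impose bounds on the factors (Zhang et al., 2026; Jeon et al., 2026). Peng et al. (2026) bound the progress of one round under a rank budget, which is a different obstruction.

**Balance and refactorization.** Gradient flow conserves the imbalance (Arora et al., 2018; Du et al., 2018), and large gradient steps can reduce it (Wang et al., 2022). Refactorization has been used in centralized LoRA (Zhang et al., 2025), and Chen et al. (2026) design federated aggregation that is independent of the factorization. Using backward error analysis, Lim et al. (2025) find that FedAvg implicitly increases the dispersion of client gradients. Our growth lemma is a non-asymptotic instance of this effect. To our knowledge, earlier work does not relate the worst-case rate to the number of refactorizations.

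**Lower bounds.** Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for constant-stepsize FedAvg on convex objectives in weight space. Long descent paths are a standard source of hardness for stationarity (Vavasis, 1993; Bubeck & Mikulincer, 2020). Our path is a truncated snowflake embedding in the sense of Assouad (1983). Extending its parameter to a smooth function follows an idea of Whitney (1935).

## 3 THEORETICAL ANALYSIS

We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_*$ for the nuclear norm.

### 3.1 PROBLEM FORMULATION AND ASSUMPTIONS

Let $F=\frac1N\sum_iF_i$, with the pretrained weights absorbed into the client losses $F_i$. For $B\in\mathbb R^{d_1\times r}$ and $A\in\mathbb R^{r\times d_2}$, put $V=[B^\top,A]^\top$, $g(V)=BA$, $J_i=F_i\circ g$ and $J=F\circ g$. Then

$$\nabla J_i(V)=\begin{bmatrix}\nabla F_i(BA)A^\top\\ \nabla F_i(BA)^\top B\end{bmatrix}.\tag{1}$$

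Round $t$ starts from $V^i_{t,0}=V_t$ and computes

$$V^i_{t,k+1}=V^i_{t,k}-\eta_t\nabla J_i(V^i_{t,k})\quad(0\le k<K),\qquad V_t^+=\frac1N\sum_iV^i_{t,K}.$$

The standard algorithm sets $V_{t+1}=V_t^+$. We write $h_t=K\eta_t>0$ and $W_t=g(V_t)$.

**Assumption 3.1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.2 (Lower bound).** $F\ge F^*>-\infty$.

**Assumption 3.3 (Bounded sublevel set).** If $F(W)\le F(W_0)+1$, then $\|W\|_*\le\rho$.

On this sublevel set, all client gradients have norm at most $G:=\max_i\|\nabla F_i(W_0)\|+2L\rho$. In particular, gradient dissimilarity is bounded there. We call $L,\rho,G,\|V_0\|$ and $F(W_0)-F^*$ the *problem constants*.

### 3.2 REBALANCING THE PARAMETERS

The *imbalance* of $V$ is $D(V)=B^\top B-AA^\top$. To *rebalance*, the server chooses $V_{t+1}$ with $g(V_{t+1})=g(V_t^+)$ and $D(V_{t+1})=0$. A singular value decomposition provides such factors. Rebalancings divide the rounds into *phases*.

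We consider two classes of runs.

- A run is **stable** if $h_t\|V_t\|^2\le1/130$ in every round.
- A run is **capped** if $h_t\le10^{-3}$ in every round and it rebalances only at points with $J\le J(V_0)+1$.

The descent lemma of Anonymous (2026) requires $h_t^2(288L^2\|V_t\|^4+8G_t^2)\le1/60$, where $G_t=\max_i\|\nabla F_i(W_t)\|$. This implies stability when $L\ge1$, as it is on our hard instances. In both classes, the stepsizes and rebalancing times may depend arbitrarily on the instance.

### 3.3 MAIN RESULTS

We first bound the effect of one round, then describe the hard instances, and finally derive matching rates. Appendix A contains the proofs.

**Step 1: Descent and imbalance.** The factor norm is controlled by the product and the imbalance. One round changes the imbalance only to second order in the stepsize.

**Lemma 3.4 (One-round bounds).** *Every $V$ satisfies*

$$\|V\|^2\le2\|g(V)\|_*+\|D(V)\|_*.\tag{2}$$

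*Suppose Assumption 3.1 holds, $\max_i\|\nabla F_i(W_t)\|\le G$, and $h_t\lambda_t\le1$, where $\lambda_t=12L\|V_t\|^2+4G$. Then*

$$J(V_t^+)\le J(V_t)-\tfrac{h_t}2\|\nabla J(V_t)\|^2+8h_t^3\lambda_t^2G^2\|V_t\|^2,\tag{3}$$

$$\|D(V_t^+)-D(V_t)\|_*\le32h_t^2G^2\|V_t\|^2.\tag{4}$$

Inequality (3) is a simplified form of Lemma 3.7 of Anonymous (2026).

**Step 2: Hard instances.** Our instances have two rank-one components. The first must travel along a long path in a bounded set. In the second, heterogeneity forces the imbalance to grow. This growth enlarges client drift, and sufficiently large drift pushes the first component backward.

For a round $t$ whose phase begins at round $\tau$, define

$$\Pi_t=\prod_{\tau\le s<t}(1+8h_s^2).$$

**Lemma 3.5 (Hard instances).** *For every $n\ge16$ that is a power of four, there are two instances with $N=2$, $r=2$ and $(d_1,d_2)=(11,10)$. In both, $F_1-F_2$ is linear, $V_0$ is balanced, and Assumptions 3.1–3.3 hold with problem constants bounded independently of $n$. Instance $\mathcal I_n$ has convex clients. Instance $\mathcal I_n'$ has strongly convex clients with condition number at most $1.01$.*

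*Let $K\ge2$, and consider a capped run on $\mathcal I_n$ or a stable run on $\mathcal I_n'$. If*

$$\mathcal U:=\sum_{t<T}\min\Big\{h_t,\ \frac1{\sqrt n\,\Pi_t}\Big\}\le2n,\tag{5}$$

*then, for an absolute constant $c_0>0$ and all $t<T$,*

$$\|V_t\|^2\ge\Pi_t,\qquad \inf_{V:\,g(V)=W_t}\|\nabla J(V)\|^2\ge\frac{c_0}n.$$

**Step 3: Matching rates.** For integers $T\ge1$ and $M\ge0$, let

$$m=\min\{M+1,T^{1/3}\},\qquad \ell=\log(eT/m^3),\qquad \mathcal R(T,M)=(mT\ell)^{-1/2}.$$

**Theorem 3.6 (Upper bound).** *Under Assumptions 3.1–3.3, there is $c_1>0$, depending only on upper bounds for the problem constants, with the following property. For any $K\ge1$, use $h_t=c_1\sqrt{m\ell/T}$ and rebalance before every round $0<t<T$ divisible by $\lceil T/m\rceil$. This run is both stable and capped, uses at most $M$ rebalancings, and satisfies*

$$\min_{t<T}\|\nabla J(V_t)\|^2\le\frac{2(F(W_0)-F^*+1)}{c_1}\,\mathcal R(T,M).$$

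**Theorem 3.7 (Lower bound).** *For all $T\ge1$ and $M\ge0$ there is an $n$ such that the following holds for every $K\ge2$. Every capped run on $\mathcal I_n$, and every stable run on $\mathcal I_n'$, with at most $M$ rebalancings satisfies*

$$\min_{t<T}\ \inf_{V:\,g(V)=W_t}\|\nabla J(V)\|^2\ge\frac{c_0}{16}\,\mathcal R(T,M).$$

The infimum shows that rescaling the output cannot remove the error. For fixed, sufficiently large bounds on the problem constants, the optimal rates in either class of runs are as follows.

| Rebalancing budget | Optimal worst-case rate for $K\ge2$ |
|---|---|
| $M=0$, or any fixed $M$ | $\Theta((T\log T)^{-1/2})$ |
| $M=\lfloor T^b\rfloor$, fixed $0<b<1/3$ | $\Theta(T^{-(1+b)/2}(\log T)^{-1/2})$ |
| $M\ge T^{1/3}$ | $\Theta(T^{-2/3})$ |

With $a=T/m^3$, we have $T^{2/3}\mathcal R(T,M)=a^{1/6}/\sqrt{\log(ea)}$. The rate is therefore $O(T^{-2/3})$ exactly when $M=\Omega(T^{1/3})$.

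**Corollary 3.8 (Constant stepsizes).** *For every $0<h\le10^{-3}$ there is an $n$ such that the standard algorithm on $\mathcal I_n$, with $K\ge2$ and $h_t\equiv h$, satisfies*

$$\|V_t\|^2\ge(1+8h^2)^t,\qquad\|\nabla J(V_t)\|^2\ge\frac{c\,h}{\log(1/h)}\qquad\text{for all }t\ge0,$$

*where $c>0$ is absolute.*

Theorem 3.10 of Anonymous (2026) uses $h=\gamma T^{-1/3}$. For any fixed $\gamma>0$ and large $T$, the corollary gives $\|V_T\|^2=\exp(\Omega(T^{1/3}))$ and error $\Omega(T^{-1/3}/\log T)$. Convexity and bounded sublevel sets thus cannot replace the trajectory assumption in that theorem.

### 3.4 ADDITIONAL DISCUSSION

**One local step.** For $K=1$, the proof of Lemma 3.4 gives (3) without its last term, and $D(V_t^+)-D(V_t)=h^2D(\nabla J(V_t))$. With a small constant $h$, the total change of imbalance is then at most $2h(F(W_0)-F^*)$. The factors stay bounded and the rate is $O(1/T)$, with no rebalancing.

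**Why strong convexity does not help.** The loss $\frac12\|X-I\|^2$ has condition number one, but every $uu^\top$ with $|u|=1$ is a best rank-one approximation. A small perturbation preserves strong convexity and can place a long descent path on this flat set.

**Scope.** The rates are tight in $T$ and $M$; we do not optimize the problem constants. The hard instance depends on $T$ and $M$, and its initialization is balanced rather than having $B=0$. The lower bound does not cover arbitrarily long steps, momentum, control variates, or refactorizations that deliberately create imbalance.

## 4 CONCLUSION

For smooth losses with a bounded sublevel set, stable stepsizes and at least two local steps, federated LoRA has optimal worst-case rate $(T\log T)^{-1/2}$. Rebalancing leaves the model unchanged, yet it improves this rate to $T^{-2/3}$. Order $T^{1/3}$ rebalancings are needed for the full improvement, even for well-conditioned strongly convex clients. Whether more general refactorizations can reduce this number remains open.

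## A PROOFS FOR THE THEORETICAL ANALYSIS

### A.1 THE UPPER BOUND

#### A.1.1 Proof of Lemma 3.4

*Factor norm.* Let $P=B^\top B$ and $Q=AA^\top$. Then

$$\|V\|^2=\|P^{1/2}-Q^{1/2}\|^2+2\operatorname{tr}(P^{1/2}Q^{1/2}).$$

For positive semidefinite matrices, $\|P^{1/2}-Q^{1/2}\|^2\le\|P-Q\|_*$ (Powers & Størmer, 1970). By polar decomposition, $P^{1/2}Q^{1/2}$ and $BA$ have the same nonzero singular values. This proves (2).

*Local iterates.* Drop the index $t$. We use $\|\nabla J_i(V')\|\le\|\nabla F_i(g(V'))\|\|V'\|$ and

$$\|g(V')-g(V'')\|\le(\|V'\|+\|V''\|)\|V'-V''\|.$$

We claim that

$$\|V_k^i-V\|\le4hG\|V\|\le\|V\|,\qquad\|\nabla J_i(V_k^i)\|\le4G\|V\|.\tag{6}$$

The gradient bound at earlier steps gives the distance bound at step $k$. The distance bound gives $\|\nabla F_i(g(V^i_k))\|\le G+12hLG\|V\|^2\le2G$. Since $\|V_k^i\|\le2\|V\|$, the gradient bound follows at step $k$.

*Descent.* On the ball of radius $\|V\|$ about $V$, formula (1) shows that $\nabla J_i$ is Lipschitz with constant $(G+3L\|V\|^2)+8L\|V\|^2\le\lambda$. Hence $V^+-V=-h(\nabla J(V)+\xi)$ with $\|\xi\|\le4h\lambda G\|V\|$. Since $\lambda\le1/h$,

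$$J(V^+)-J(V)\le\langle\nabla J(V),V^+-V\rangle+\frac{\|V^+-V\|^2}{2h}=-\frac h2\|\nabla J(V)\|^2+\frac h2\|\xi\|^2.$$

This proves (3).

*Imbalance.* Write $D(V)=V^\top\Sigma V$ with $\Sigma=\operatorname{diag}(I,-I)$. By (1), $V'^\top\Sigma\nabla J_i(V')$ is skew-symmetric for every $V'$. The terms linear in $\eta$ therefore cancel in each local step, and

$$D(V^+)-D(V)=\frac{\eta^2}N\sum_i\sum_{k<K}D(\nabla J_i(V_k^i))-\frac1N\sum_iD(V_K^i-V^+).$$

We have $\|D(V')\|_*\le\|V'\|^2$ and $\sum_i\|V_K^i-V^+\|^2\le\sum_i\|V_K^i-V\|^2$. By (6), each of the two terms has nuclear norm at most $16h^2G^2\|V\|^2$. ∎

#### A.1.2 Proof of Theorem 3.6

Put $R=2\rho+\|V_0\|^2$, $\bar\lambda=12LR+4G$, $\mu=e^{\ell/12}$ and $h=c_1\sqrt{m\ell/T}$. Choose $c_1$ so that

$$64G^2c_1^2\le\tfrac1{12},\qquad 64\bar\lambda^2G^2Rc_1^3\le1,\qquad 2c_1\max\{\bar\lambda,130R,10^3\}\le1.$$

Since $T/m^3=e^{\ell-1}$,

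$$T(h\mu)^3=c_1^3e^{1/2}\ell^{3/2}e^{-\ell/4}\le8c_1^3.\tag{7}$$

In particular, $h\mu\le2c_1$.

Let $Z_t=2\rho+\|D(V_t)\|_*$. We prove by induction that $J(V_t)\le J(V_0)+1$ and $Z_t\le R\mu$. If these bounds hold at round $t$, then (2) gives $\|V_t\|^2\le Z_t$. Thus $\lambda_t\le\bar\lambda\mu$, and Lemma 3.4 applies.

By (4), a round without rebalancing multiplies $Z_t$ by at most $1+32G^2h^2$. Each phase starts with $Z_t\le R$ and has at most $2T/m$ rounds. Therefore

$$Z_{t+1}\le R\exp(64G^2c_1^2\ell)\le R\mu.$$

By (7), the residuals in (3) sum to at most $8\bar\lambda^2G^2R\,T(h\mu)^3\le1$. Rebalancing preserves $J$, so $J(V_{t+1})\le J(V_0)+1$. This completes the induction and shows that the run is stable and capped.

The number of rebalancings is at most $\lceil m\rceil-1\le M$. Summing (3) gives

$$\frac h2\sum_{t<T}\|\nabla J(V_t)\|^2\le F(W_0)-F^*+1.$$

The theorem follows because $hT=c_1/\mathcal R(T,M)$. ∎

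### A.2 CONSTRUCTION OF THE HARD INSTANCES

Fix $n$ and put $\nu=1/(16\sqrt n)$. Below, $C$ and $O(\cdot)$ involve only absolute constants, independent of $n$, $K$ and a parameter $\delta$. We take $\delta\in(0,1/50]$ to be a sufficiently small absolute constant.

#### A.2.1 A long path in fixed dimension

**Lemma A.1 (The path).** *There is a smooth curve $\Gamma:[-2n,2n]\to\mathbb R^9$ with $|\Gamma|=1/\nu$ and $\nu\Gamma_1\ge0.99$ such that $\frac14\le|\Gamma'|\le3$, $|\Gamma''|+|\Gamma'''|\le C$, and*

$$|\Gamma(s)-\Gamma(s')|\ge\tfrac14\min\{|s-s'|,\ |s-s'|^{1/2}\}.\tag{8}$$

*Proof.* Let $b_0,\dots,b_3$ be the standard basis of $\mathbb C^4\cong\mathbb R^8$, and set

$$\gamma(s)=\sum_{j\ge0:\ 4^j\le n}2^j\exp(\mathrm is/4^j)\,b_{j\bmod4}.$$

Then $|\gamma|\le2\sqrt n$, and every derivative of positive order has norm at most $2$. For $\tau=|s-s'|$, term $j$ of $\gamma(s)-\gamma(s')$ has modulus

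$$2^{j+1}\Big|\sin\frac{\tau}{2\cdot4^j}\Big|\le\min\{2^{j+1},\tau2^{-j}\}.$$

If $1\le\tau\le4n$, choose an index $j$ of the sum with $4^j\le\tau\le4^{j+1}$. That term has modulus at least $0.95\cdot2^j$. The other terms in the same complex coordinate total at most $(2+4)2^j/15$. The difference is thus at least $0.55\cdot2^j\ge\sqrt\tau/4$.

If $\tau<1$, term $0$ has modulus at least $0.95\tau$, and the other terms in its coordinate total at most $\tau/15$. So $\gamma$ satisfies (8).

Take $\Gamma=(\sqrt{\nu^{-2}-|\gamma|^2},\gamma)$. It inherits (8), which implies $|\Gamma'|\ge1/4$. The other bounds follow from $\nu|\gamma|\le1/8$ and the chain rule. ∎

**Coordinates near the path.** Let $r_0$ be a small absolute constant, and suppose $|x-\Gamma(s)|<r_0$ for some $|s|\le n$. By (8), any nearest point of the curve to $x$ has parameter within $8r_0$ of $s$. On that interval, $\frac12|x-\Gamma|^2$ has second derivative $|\Gamma'|^2-\langle x-\Gamma,\Gamma''\rangle\ge1/32$.

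The nearest point $\Gamma(\theta(x))$ is therefore unique. Put $e(x)=x-\Gamma(\theta(x))$. For small $r_0$, the implicit function theorem gives

$$\nabla\theta=\frac{\Gamma'(\theta)}{|\Gamma'(\theta)|^2-\langle e,\Gamma''(\theta)\rangle},\qquad\tfrac1{10}\le|\nabla\theta|^2\le17,\qquad\nabla\tfrac12|e|^2=e.\tag{9}$$

The Hessians of $\theta$ and $\frac12|e|^2$ are bounded by $C$. Since $\Gamma'(\theta)$ is orthogonal to both $e$ and $\Gamma(\theta)$,

$$\langle\nabla\theta,e\rangle=\langle\nabla\theta,x\rangle=0.\tag{10}$$

Let $\mathcal T$ be the closed $r_0/4$-neighborhood of $\Gamma([-n,n])$.

**Lemma A.2 (Extension).** *There are $f_1,f_2,f_3:\mathbb R^9\to\mathbb R$ with $C$-Lipschitz gradients whose values and gradients on $\mathcal T$ are those of $\frac12|e|^2$, $\theta$ and $\sin\theta$, respectively. Moreover, $|f_3|+|\nabla f_3|\le C$.*

*Proof.* We use the $C^{1,1}$ Whitney extension theorem (Glaeser, 1958; Wells, 1973). Suppose a function $\phi$ and a vector field $v$ on a closed subset of $\mathbb R^9$ satisfy, for all $x,x'$ in that set,

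$$|\phi(x)-\phi(x')-\langle v(x'),x-x'\rangle|\le C'|x-x'|^2,\qquad|v(x)-v(x')|\le C'|x-x'|.$$

The theorem provides an extension of $\phi$ to $\mathbb R^9$ whose gradient extends $v$ and is $O(C')$-Lipschitz.

For $x,x'\in\mathcal T$ with $|x-x'|\le r_0/2$, Taylor's theorem gives these conditions for all three functions. For more distant pairs, $|\Gamma(\theta(x))-\Gamma(\theta(x'))|\le2|x-x'|$. Then (8) yields

$$|\theta(x)-\theta(x')|\le8|x-x'|+64|x-x'|^2\le C|x-x'|^2.$$

The other two functions and all three gradients are bounded on $\mathcal T$, so the conditions hold for these pairs too.

For $f_3$, also prescribe zero value and gradient at all points at distance at least $1$ from $\mathcal T$. The conditions still hold. Every point is within distance $1$ of the enlarged set, so $f_3$ and $\nabla f_3$ are bounded. ∎

#### A.2.2 The client losses

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi(\zeta)=1$ for $|\zeta|\ge1$. Define

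$$f(x,\zeta)=\delta f_1(x)-\delta^2f_2(x)+400\delta^2\chi(\zeta)f_3(x),\qquad\Phi(u,z)=2\nu^2f(u/\nu,z/\nu).$$

The gradient of $\Phi$ is $C\delta$-Lipschitz. At $u_0=\nu\Gamma(0)$ we have $\Phi(u_0,0)=0$ and $|\nabla\Phi(u_0,0)|\le C\delta$. Also, $\Phi$ is even in $z$ and independent of $z$ for $|z|\ge\nu$. Hence $\Phi$ and $\nabla\Phi$ are $O(\delta)$, uniformly in $z$, when $u$ lies in a fixed bounded set.

Next, fix a smooth map $\mathcal P:\mathbb R^{9\times9}\to\mathbb R^9$ that is bounded, has bounded first and second derivatives, depends only on $\operatorname{Sym}X=(X+X^\top)/2$, and satisfies

$$\mathcal P(uu^\top)=u\qquad\text{when }u_1\ge\tfrac12,\ |u|\le2.$$

For example, multiply the first column of $(\operatorname{Sym}X)/\sqrt{X_{11}}$ by a smooth cutoff in $\operatorname{Sym}X$ with compact support in $\{X_{11}>0\}$. Put $\Psi(X,z)=\Phi(\mathcal P(X),z)$. For small $\delta$,

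$$|\Psi|,\quad\|\nabla\Psi\|,\quad\operatorname{Lip}(\nabla\Psi)\ \le\ \tfrac1{300}.\tag{11}$$

For $W\in\mathbb R^{11\times10}$, let $X$ be its upper-left $9\times9$ block, $w=W_{10,10}$ and $z=W_{11,10}$. Collect the remaining entries in a vector $Y$. Let $H$ be the Huber function, equal to $s^2/2$ for $|s|\le1$ and to $|s|-1/2$ otherwise. Instance $\mathcal I_n$ is

$$F(W)=\tfrac12\|X-I\|^2+\tfrac12|Y|^2+H(w-4)+H(z)+\Psi(X,z),$$

$$F_1=F-10z,\qquad F_2=F+10z.$$

Instance $\mathcal I_n'$ replaces $H(s)$ by $s^2/2$. We consider factors of the form

$$B=\begin{bmatrix}u&0\\0&\beta\\0&y\end{bmatrix},\qquad A=\begin{bmatrix}u^\top&0\\0&\alpha\end{bmatrix},\tag{12}$$

for which $X=uu^\top$, $w=\alpha\beta$, $z=\alpha y$ and $Y=0$. Both instances start from $u=u_0$, $\alpha=\beta=2$ and $y=0$. These factors are balanced, with $\|V_0\|^2=10$ and $F(W_0)=4$.

By (11), both instances satisfy Assumptions 3.1–3.3 with $L=2$, $F^*=-1/300$, and absolute $\rho$ and $G$. The clients of $\mathcal I_n'$ are strongly convex with condition number at most $301/299<1.01$.

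For $\mathcal I_n$, the quadratic terms dominate $\Psi$ on the slab $|z|<1$, so $F$ is convex there. On each half-space $\pm z>\nu$, the function $\Psi$ depends only on $X$, so $F$ is convex there too. These open sets cover the space. Thus $F$, $F_1$ and $F_2$ are convex.

### A.3 DYNAMICS ON THE HARD INSTANCES

We first study $\mathcal I_n$ with $h_t\le10^{-3}$.

#### A.3.1 Reduction of the updates

Suppose the factors have the form (12) and $x:=u/\nu\in\mathcal T$. The gradient in $Y$ vanishes, and the gradient $G_X$ in $X$ is symmetric. By (1), a local step preserves (12) and replaces $u$ by $u-\eta G_Xu$. The chain rule gives

$$2G_Xu=\nabla_u\big[\tfrac12\|uu^\top-I\|^2+\Phi(u,z)\big].$$

Consequently,

$$\frac{G_Xu}\nu=(\nu^2|x|^2-1)x+\delta e-\delta^2\kappa\nabla\theta,\qquad\kappa=1-400\chi(z/\nu)\cos\theta.\tag{13}$$

For client 1, the other coordinates evolve as

$$\alpha_{k+1}=\alpha_k-\eta p_k\beta_k+\eta q_ky_k,\qquad\beta_{k+1}=\beta_k-\eta p_k\alpha_k,\qquad y_{k+1}=y_k+\eta q_k\alpha_k,\tag{14}$$

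where $p_k=H'(w_k-4)\in[-1,1]$ and $q_k=10-H'(z_k)-\partial_z\Psi\in[8,12]$.

The function $F$ is even in $z$. If the round starts from $y=0$, client 2 therefore has the same $u,\alpha,\beta$ as client 1 and the opposite $y$. Averaging resets $y$ to zero and leaves the other coordinates unchanged.

Balanced factors of $W$ satisfy $(BB^\top)^2=WW^\top$ and $(A^\top A)^2=W^\top W$. Thus $VV^\top$ is determined, and $V$ is unique up to right multiplication by an orthogonal matrix. The algorithm commutes with this multiplication, which preserves products and norms. When $w>0$, we may therefore assume that rebalancing keeps $u$ and sets $\alpha=\beta=\sqrt w$.

#### A.3.2 Growth of the imbalance

**Lemma A.3 (Forced growth).** *Let $K\ge2$ and $h_t\le10^{-3}$. Suppose a phase starts from $\alpha=\beta\ge1$ and follows (14). At round $t$ of the phase, let $\alpha,\beta$ denote the server values and put $E_t=1+\alpha^2-\beta^2$. Then $E_t\ge\Pi_t$, and client 1 satisfies*

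$$2k\eta_tE_t\le z_k\le13h_t\alpha^2,\qquad0\le y_k\le13h_t\alpha_k\qquad(0\le k\le K).\tag{15}$$

*Proof.* Consider a round starting with $\alpha>0$, $|\beta|\le\alpha$ and $y=0$. Each increment in (14) is at most $13\eta\max\{|\alpha_k|,|\beta_k|,|y_k|\}$ in absolute value. Every coordinate thus stays within $(e^{13h}-1)\alpha\le\alpha/50$ of its starting value. It follows that

$$7.84\,\alpha\le q_k\alpha_k\le12.24\,\alpha,\qquad y_k=\eta\sum_{j<k}q_j\alpha_j.\tag{16}$$

This gives the upper bounds in (15), together with $y_k\ge0$ and $z_k\ge7k\eta\alpha^2$.

Let $Q_k=\alpha_k^2-\beta_k^2-y_k^2$. Expanding (14) gives

$$Q_{k+1}-Q_k=\eta^2\big[(q_ky_k-p_k\beta_k)^2-(p_k^2+q_k^2)\alpha_k^2\big].$$

The next server value of $\alpha^2-\beta^2$ is $Q_K+y_K^2$. By (16) and $K\ge2$,

$$\begin{aligned}E_{t+1}-E_t&\ge\eta^2\Big[\sum_{j\ne k}q_j\alpha_jq_k\alpha_k-\sum_k\alpha_k^2\Big]\\&\ge\eta^2\alpha^2\big[61K(K-1)-1.05K\big]\ge24h^2\alpha^2.\end{aligned}\tag{17}$$

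In particular, the conditions $\alpha>0$ and $|\beta|\le\alpha$ persist.

We next show that every server iterate in the phase satisfies one of two alternatives: either $\alpha^2-\beta^2\ge1/2$, or $\alpha\ge1$ and $\beta>0$. The second holds initially, and the first persists by (17).

Suppose only the second holds. Then $\beta\ge0.7\alpha$, so all $\beta_k$ are positive. If $\alpha\ge3/2$, then $\alpha_K\ge0.98\alpha\ge1$. If $\alpha<3/2$, then all $w_k<4$, so $p_k<0$ and $\alpha_k$ increases. In both cases the second alternative holds after the round.

Hence $\alpha^2\ge1/2$ throughout the phase, which implies $3\alpha^2\ge E_t$. Now (17) gives $E_{t+1}\ge(1+8h_t^2)E_t$. Finally, $z_k\ge7k\eta_t\alpha^2\ge2k\eta_tE_t$. ∎

#### A.3.3 Motion along the path

**Lemma A.4 (One local step).** *Suppose $x\in\mathcal T$, $|e(x)|\le\delta^2$, $|\theta(x)|\le n-1/2$ and $\eta\le10^{-3}$. After a local step, $x^+\in\mathcal T$ and $|e(x^+)|\le\delta^2$. The increment $\Delta\theta=\theta(x^+)-\theta(x)$ satisfies:*

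1. *$|\Delta\theta|\le\eta/4$;*
2. *$\Delta\theta\ge0$ if $\cos\theta\le0$;*
3. *$\Delta\theta\le18\eta\delta^2$ if $\cos\theta\ge1/2$;*
4. *$\Delta\theta\le-18\eta\delta^2$ if $\cos\theta\ge1/2$ and $|z|\ge\nu$.*

*Proof.* Let $v=\nu\Gamma(\theta)$, a unit vector. Since $x=v/\nu+e$,

$$(\nu^2|x|^2-1)x=2\langle v,e\rangle v+O(\delta^4).$$

By (9) and (13), there is $s=O(\eta\delta^2)$ such that

$$x^+=\Gamma(\theta)+s\Gamma'(\theta)+\big[(1-\eta\delta)I-2\eta vv^\top\big]e+O(\eta\delta^4).$$

The matrix in brackets has operator norm at most $1-\eta\delta$. For small $\delta$,

$$|x^+-\Gamma(\theta+s)|\le(1-\eta\delta)\delta^2+C\eta\delta^4\le\delta^2\le r_0/4.$$

This proves the first assertion.

We also have $|x^+-x|\le C\eta\delta^2$. Taylor's theorem, (10) and (13) give

$$\Delta\theta=\eta\delta^2\big(\kappa|\nabla\theta|^2+O(\delta^2)\big).$$

Choose $\delta$ so that the last error is at most $1/20$ and $7000\delta^2\le1/4$. In the four cases we have, respectively, $|\kappa|\le401$, $\kappa\ge1$, $\kappa\le1$ and $\kappa\le-199$. The claims follow from (9). ∎

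#### A.3.4 Proof of Lemma 3.5

The properties of the losses were established in Section A.2.2.

**Capped runs on $\mathcal I_n$.** We prove by induction that the server iterates have the form (12), with

$$y=0,\qquad x\in\mathcal T,\qquad|e(x)|\le\delta^2,\qquad-\pi\le\theta(x)\le n-1.\tag{18}$$

This holds initially, with $\theta=0$. Suppose it holds through round $t$.

Since $\frac12\|uu^\top-I\|^2\ge4$, every rebalancing so far occurred at a point with $H(w-4)\le1+1/300$. Thus $w\ge1$ there, and each phase starts as Lemma A.3 requires.

Lemma A.4 applies successively to all local steps through round $t$, because $\theta$ moves by at most $1/4$ within a round. By its first two items, $\theta$ cannot fall below $-\pi$. It remains to bound $\theta$ from above.

Call $[2\pi j-\frac12,2\pi j+\frac12]$, for $j\ge1$, a *barrier*. Suppose a round $s\le t$ starts in a barrier. Then $\cos\theta\ge1/2$ at all its local iterates. Put $k_*=\lceil\nu/(2\eta_sE_s)\rceil$. By (15), $|z_k|\ge\nu$ for $k\ge k_*$.

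- If $k_*=1$, the round increases $\theta$ by at most $18\eta_s\delta^2(2-K)\le0$.
- If $k_*\ge2$, then $k_*\le\nu/(\eta_sE_s)$, and only the first $\min\{K,k_*\}$ steps can move forward.

In either case the increase is at most

$$18\delta^2\min\Big\{h_s,\frac\nu{E_s}\Big\}\le18\delta^2\min\Big\{h_s,\frac1{\sqrt n\,\Pi_s}\Big\}.$$

A barrier has length one, and a round moves by at most $1/4$. Crossing a barrier therefore requires a total advance of at least $3/4$ from rounds that start inside it. By (5), the number of barriers crossed is at most $24\delta^2\mathcal U\le n/50$. After round $t$, we thus have

$$\theta\le2\pi(n/50+1)+\tfrac12\le n-1.$$

This completes the induction.

**Stable runs on $\mathcal I_n'$.** We add to the induction the claim that all local iterates satisfy $|w-4|\le1$ and $|z|\le1$. At such points the two instances have the same gradients. This claim also ensures that every rebalancing has $w\ge3$.

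At the start of a round, $\|V_t\|^2\ge2|u|^2+2w\ge7.8$. Stability then gives $h\le10^{-3}$ and $h\alpha^2\le1/130$. Suppose the claim holds through local step $k$, so that (14) is valid up to iterate $k+1$. By (15), $|z_{k+1}|\le1/10$.

Write $s_k=\alpha_k^2+\beta_k^2$. Then $s_k\ge2w_k\ge6$ and $\eta s_k\le1$. Since $p_k=w_k-4$, equation (14) gives

$$w_{k+1}-4=(1-\eta s_k)(w_k-4)+\eta\big[\eta p_k^2w_k+q_ky_k\beta_{k+1}\big].$$

By (15), $y_k|\beta_{k+1}|\le13h(w_k+\eta\alpha_k^2)\le78h$. The bracket is therefore at most $5h+936h\le1$ in absolute value. Hence

$$|w_{k+1}-4|\le1-6\eta+\eta\le1.$$

The added claim persists, and the proof of (18) applies unchanged.

**Conclusion.** Lemma A.3 gives $\|V_t\|^2\ge2|u|^2+\alpha^2\ge E_t\ge\Pi_t$.

At a server iterate, $z=0$ and so $\kappa=1$. By (9), (10) and (13), $|G_Xu|^2\ge\nu^2\delta^4/10$. Let $\mathsf G=\nabla F(W_t)$, which is block diagonal, and let $V$ stack any factors with $BA=W_t$. Then

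$$\begin{aligned}\|\nabla J(V)\|^2&=\|\mathsf GA^\top\|^2+\|B^\top\mathsf G\|^2\ge2\|\mathsf GW_t^\top\mathsf G\|\\&\ge2\|G_Xuu^\top G_X\|=2|G_Xu|^2\ge\frac{\delta^4}{1280\,n}.\end{aligned}$$

Take $c_0=\delta^4/1280$. ∎

### A.4 THE LOWER BOUNDS

#### A.4.1 Proof of Theorem 3.7

Put $S=\sqrt{mT\ell}$ and $a=T/m^3$. Let $n$ be the least power of four with $n\ge\max\{16,S\}$, so that $n\le16S$. Since $m^3\le T$, we have $m^2\le S$, and hence $m^3/\sqrt n\le S$. We verify (5) for every sequence of stepsizes.

If $M+1>T^{1/3}$, then $T=m^3$, so $\mathcal U\le T/\sqrt n\le S$.

Otherwise there are at most $m$ phases. The rounds with $\Pi_t>a$ contribute at most

$$\frac{T}{a\sqrt n}=\frac{m^3}{\sqrt n}\le S.$$

Each remaining round contributes at most $\tilde h_t=\min\{h_t,1\}$. Within a phase, these rounds form an initial segment. Use $\tilde h_t^2\le\log(1+8h_t^2)$ for all but the last round of the segment, and $\tilde h_t^2\le1$ for the last. This gives $\sum\tilde h_t^2\le\log a+1=\ell$ on each segment.

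By Cauchy–Schwarz, all these segments together contribute at most $\sqrt{Tm\ell}=S$. Thus $\mathcal U\le2S\le2n$, and Lemma 3.5 gives the lower bound $c_0/n\ge c_0/(16S)$. ∎

#### A.4.2 Proof of Corollary 3.8

Here $\Pi_t=(1+8h^2)^t$. Let $t_0=\lceil\log(1/h)/\log(1+8h^2)\rceil$. For every horizon and every $n$,

$$\mathcal U\le ht_0+\sum_{t\ge t_0}(1+8h^2)^{-t}\le ht_0+\frac{1+8h^2}{8h}\le\frac{C\log(1/h)}h.$$

Choose the least power of four $n\ge16$ that is at least this bound. Lemma 3.5 then applies to all horizons and gives both claims. ∎
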